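# The cost of convergent relaxations for bounded factorable functions with discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick relaxations of a factorable function with step discontinuities need not converge as the host interval shrinks. Wechsung and Barton proved convergence under an assumption on the factorization and observed that reformulation can sometimes restore this assumption. Here the cost of reformulation is bounded from below. A lower semi-continuous, piecewise constant function of four variables is given that has a factorization of length $O(q)$, whereas every factorization satisfying their assumption has length $\Omega(2^q)$. The bound is attained. It holds whenever the continuous univariate intrinsic functions have a bounded number of local extreme values, as the usual elementary functions do. Even convergence of the lower bounds alone can force the length from $O(n)$ to $\Omega(n^2/\log n)$ in $n$ variables, whatever continuous intrinsic functions are used. For lower semi-continuous functions with semialgebraic intrinsic functions and $q\to\infty$ steps, convergence of the lower bounds multiplies the number of steps by $(1+o(1))\,n/\log_2 n$ in the worst case, where $o(1)$ refers to $n\to\infty$.

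**Keywords** Global optimization · Discontinuous functions · McCormick relaxations · Lower bounds · Write-once memory

**Mathematics Subject Classification** 90C26 · 65G40 · 68Q17

## 1 Introduction

A branch-and-bound method for the program

$$\min_{\mathbf x\in X} f(\mathbf x) \tag{P}$$

relies on lower bounds that become exact on small intervals. McCormick relaxations [6] have this property for continuous factorable functions under mild hypotheses [8], and their rate of convergence has been analyzed [3]. Wechsung and Barton [11] extended these relaxations to discontinuous functions by admitting a step function $\pi$ as a factor. Convergence can then fail, as it does in their hybrid system example.

The convergence theory in [11] rests on Assumption 4 of that paper. For every nested sequence of nondegenerate intervals $X^l$ shrinking to a point, it requires the interval bounds $V_k(X^l)$ of each factor $v_k$ to satisfy

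$$\lim_{l\to\infty}V_k(X^l)=\Big[\lim_{l\to\infty}\inf_{X^l}v_k,\ \lim_{l\to\infty}\sup_{X^l}v_k\Big]. \tag{1}$$

This is a property of the factorization, and both violations exhibited in [11, Section 2.4] disappear when the function is rewritten. One may therefore hope to extend the theory to all lower semi-continuous factorable functions by an efficient rewriting procedure. Two limits on such a procedure are established here.

First, enforcing (1) with elementary intrinsic functions can increase the length exponentially, already in four variables (Theorem 1). The same function has a short factorization whose lower bounds converge, so the assumption can be exponentially more expensive than the conclusion drawn from it. The example also gives an exponential separation between univariate intrinsic functions and the bivariate minimum and maximum treated by Tsoukalas and Mitsos [10].

Second, convergence of the lower bounds has a cost of its own, which no choice of continuous intrinsic functions removes (Theorem 2). Measured in step functions, this cost is determined asymptotically in the semialgebraic case (Theorem 3).

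The closest earlier lower bounds appear to be those of Ikenmeyer et al. [5] for hazard-free Boolean circuits, whose three-valued logic is interval arithmetic on $\{0,1\}$. They are derived from monotone circuit complexity and need a growing number of inputs. A factorization may perform real arithmetic both before and after its steps, and the proof of Theorem 1 is geometric instead. It uses the classical fact that arbitrarily many solids can be pairwise adjacent, cf. [9]. The short factorizations of the example use the reflected Gray code, whose ability to confine uncertainty is known from circuit design [4].

The counting and coding arguments behind Theorems 2 and 3 are adapted from the write-once memories of Rivest and Shamir [7]; see [1] for a concurrent version of that model. What is added here is the reduction from relaxations to such memories, and a construction in the opposite direction that works on a continuous domain.

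Section 2 describes the limits of bounds and relaxations. Section 3 treats the length of factorizations and Section 4 their number of steps. Section 5 concludes, and three explicit factorizations are verified in Appendix A.

**Notation** An interval in $\mathbb R^n$ is a compact box, and $X$ is an interval with nonempty interior. The endpoints of a real interval $W$ are $\underline W$ and $\overline W$. Let $X_\delta(\mathbf x)=X\cap(\mathbf x+[-\delta,\delta]^n)$ and $z_+=\max(z,0)$. Let $\pi(z)=0$ for $z\le0$ and $\pi(z)=1$ otherwise. Neighborhoods of points of $X$ are relative to $X$.

## 2 Limits of bounds and relaxations

In this section, the two notions of convergence are defined and reduced to an interval computation at a single point.

**Definition 1** A *factorization* of $f:X\to\mathbb R$ of *length* $m$ is a sequence $v_1,\dots,v_m=f$ with $v_i=x_i$ for $i\le n$. Each later factor $v_k$ is a sum $v_i+v_j$, a product $v_iv_j$, a *step* $\pi(v_i)$, or an *intrinsic function* $\varphi_k(v_i)$, where $i,j<k$.

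For an interval $Y\subset X$, set $V_i(Y)=Y_i$ for $i\le n$. For $k>n$, let $V_k(Y)$ be the smallest interval containing the image of $V_i(Y)$, or of $V_i(Y)\times V_j(Y)$, under the operation defining $v_k$. Each $\varphi_k$ is required to be continuous on a nondegenerate interval $B_k\supset V_i(X)$.

The inclusion $B_k\supset V_i(X)$ is Assumption 1 of [11]. Constants count as intrinsic functions, and factors may be reused freely. Any other valid interval extension gives wider bounds and can only make (1) harder to satisfy. Relaxations are computed as in [11, Definition 3], using the envelopes of $\pi$ and any valid relaxations of the $\varphi_k$.

**Definition 2** The *limit bounds* at $\mathbf x$ are $W_k(\mathbf x)=\bigcap_{\delta>0}V_k(X_\delta(\mathbf x))$. A factorization is *tight* if

$$W_m(\mathbf x)=\Big[\lim_{\delta\downarrow0}\inf_{X_\delta(\mathbf x)}f,\ \lim_{\delta\downarrow0}\sup_{X_\delta(\mathbf x)}f\Big]\quad\text{for all }\mathbf x\in X.$$

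It is *convergent* if $\underline W_m(\mathbf x)=f(\mathbf x)$ for all $\mathbf x\in X$.

Tightness imposes (1) only on the last factor and only on centered intervals, so it follows from Assumption 4 of [11]. A tight factorization of a lower semi-continuous function is convergent.

A *pattern* $\sigma$ assigns to each step $v_k$ one of the intervals $\{0\}$, $\{1\}$, $[0,1]$ that is contained in $V_k(X)$. Patterns are ordered by componentwise inclusion. The limit bounds of the steps at $\mathbf x$ form a pattern $\sigma(\mathbf x)$. Let $E_k(\mathbf x,\sigma)$ be the bound obtained from the degenerate interval $\{\mathbf x\}$ when the bounds of the steps are prescribed by $\sigma$.

**Lemma 1** *The interval $E_k(\mathbf x,\sigma)$ is continuous in $\mathbf x$ and inclusion monotonic in $\sigma$, and $W_k(\mathbf x)=E_k(\mathbf x,\sigma(\mathbf x))$. Moreover, $\sigma(\mathbf y)\subset\sigma(\mathbf x)$ for all $\mathbf y$ near $\mathbf x$.*

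*Proof* The image of a compact box under a continuous operation depends continuously and monotonically on the box. The first sentence follows by induction on $k$. For small $\delta$, the bounds of the steps on $X_\delta(\mathbf x)$ equal $\sigma(\mathbf x)$. This interval is a neighborhood of every $\mathbf y$ near $\mathbf x$, which gives the last assertion. □

The next lemma shows that the relaxations do not improve on the interval bounds in the limit.

**Lemma 2** *As $\delta\downarrow0$, the minimum of the convex relaxation of $f$ on $X_\delta(\mathbf x)$ tends to $\underline W_m(\mathbf x)$, and the maximum of the concave relaxation tends to $\overline W_m(\mathbf x)$.*

*Proof* Let $R_k=[\check v_k(\mathbf x),\hat v_k(\mathbf x)]$, with the relaxations constructed on $X_\delta(\mathbf x)$. The relaxations take their values in $V_k(X_\delta(\mathbf x))$, so it suffices to show by induction that $R_k\to W_k(\mathbf x)$.

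For a continuous operation, McCormick's rules minimize underestimators, and maximize overestimators, over $R_i$ or $R_i\times R_j$. Hence $R_k$ contains the image of that set, and this image tends to $W_k(\mathbf x)$.

For a step $v_k=\pi(v_i)$, only the case $W_k(\mathbf x)=[0,1]$ needs proof. Then $V_i(X_\delta(\mathbf x))=[L,U]$ with $L\le0<U$ for every $\delta$, and $\check v_k(\mathbf x)=(\check v_i(\mathbf x))_+/U$. This vanishes if $v_i(\mathbf x)\le0$. Otherwise $U\ge v_i(\mathbf x)>0$ and $\check v_i(\mathbf x)\to\underline W_i(\mathbf x)\le0$, so it tends to zero. Similarly, $\hat v_k(\mathbf x)=1$ if $v_i(\mathbf x)\ge0$. Otherwise $L\le v_i(\mathbf x)<0$ and $\hat v_k(\mathbf x)=1-(-\hat v_i(\mathbf x))_+/|L|\to1$. □

A sequence of intervals shrinking to $\mathbf x$ eventually lies in each $X_\delta(\mathbf x)$. Hence a factorization is convergent exactly when the minima of its convex relaxations tend to $f(\mathbf x)$ along every such nested sequence, for every $\mathbf x$. This is the conclusion of [11, Theorem 8].

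## 3 Length of tight factorizations

### 3.1 A function of four variables

Let $q\ge1$ and $N=2^q$. For $t\ge0$, define

$$c(u,t)=\sum_{j=1}^{N-1}\pi(u-jt). \tag{2}$$

This counts the additional parallel units of capacity $t$ needed for a load $u$, up to $N-1$ of them. Long division factors $c$ with $q$ steps and length $O(q)$. Start from $r=u$, and for $i=q-1,\dots,0$ set $b_i=\pi(r-2^it)$ and replace $r$ by $r-2^ib_it$. Then $c=\sum_i2^ib_i$.

On $X=[0,N]^2\times[-1,1]\times[0,1]$, write $c_i=c(u_i,t)$ and let the sign of $w$ select one of two loads:

$$f_q(u_1,u_2,w,t)=\max\{\pi(w)c_1,\ \pi(-w)c_2,\ \min(c_1,c_2)\}. \tag{3}$$

Thus $f_q=c_1$ for $w>0$ and $f_q=c_2$ for $w<0$. The function is lower semi-continuous and piecewise constant. Since $\max(a,b)=a+(b-a)_+$, it has a factorization of length $O(q)$.

**Definition 3** A *critical value* of $\varphi_k$ is its value at a local extremum, not necessarily strict, in the interior of $B_k$.

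Constants, powers, $\exp$, $\log$, $|\cdot|$, $(\cdot)_+$, $\sin$ and $\cos$ have at most two critical values on any interval of their domains.

**Theorem 1** *Let $K\ge2$. Every tight factorization of $f_q$ whose intrinsic functions have at most $K$ critical values each has length at least*

$$\frac{2^q-1}{2K}.$$

*In particular, this holds for every such factorization that satisfies Assumption 4 of [11].*

### 3.2 Proof of the lower bound

Fix such a factorization. To each value of $f_q$, a set of factors that determine this value will be attached. Tightness forces these factors to vary monotonically with the value, and this limits how often they can change.

*Step 1: Evaluation at the origin.* By tightness, the pair $(\sigma(\mathbf x),W_m(\mathbf x))$ takes finitely many values. Choose $\rho\in(0,1]$ so small that every pair occurring in $\rho X$ occurs arbitrarily near $\mathbf 0$. Put $J_k(\mathbf x)=E_k(\mathbf 0,\sigma(\mathbf x))$. Lemma 1 gives

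$$J_m(\mathbf x)=W_m(\mathbf x)\ \text{ on }\rho X,\qquad J_k(\mathbf y)\subset J_k(\mathbf x)\ \text{ for }\mathbf y\text{ near }\mathbf x. \tag{4}$$

For the four variables, $J_k=\{0\}$ everywhere.

*Step 2: Pairwise adjacent sets.* Let $\mathbf p(\alpha,\beta,\omega)=\rho(\alpha+\tfrac12,\beta+\tfrac12,\omega,1)$, where $\alpha,\beta\in[0,N-1]$ and $\omega\in[-1,1]$. For $a\in\{0,\dots,N-1\}$, set

$$\Gamma_a=\{\mathbf p(a,\beta,\omega):\omega>0\}\cup\{\mathbf p(a,a,0)\}\cup\{\mathbf p(\alpha,a,\omega):\omega<0\}.$$

This set is connected, and $f_q=a$ near each of its points. For $a\ne b$, the point $\mathbf p(a,b,0)$ lies in the closures of both $\Gamma_a$ and $\Gamma_b$, and near it $f_q$ takes exactly the values $a$ and $b$. By tightness and (4),

$$J_m=\{a\}\ \text{ on }\Gamma_a,\qquad J_m(\mathbf p(a,b,0))=[\min(a,b),\max(a,b)]. \tag{5}$$

*Step 3: Active factors.* For $k>4$, let $Z_k$ be empty for a sum, $\{0\}$ for a product, $\{0,1\}$ for a step, and the set of critical values for an intrinsic function. Then $|Z_k|\le K$.

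At $\mathbf x\in\Gamma_a$, define the *active* factors downward from $m$. The factor $m$ is active, and the arguments of an active factor $k>4$ are made active unless $J_k(\mathbf x)\subset Z_k$.

Every active factor has a degenerate interval $J_k(\mathbf x)$. This holds for $m$ by (5), and it passes to the arguments for the following reasons.

- A degenerate sum has degenerate arguments, and so does a degenerate nonzero product.
- An intrinsic function that is constant on a nondegenerate interval takes a critical value there.
- A degenerate step has its value in $Z_k$ and activates nothing.

By (4), these degenerate intervals are unchanged near $\mathbf x$. By downward induction, so is the set of active factors. Since $\Gamma_a$ is connected, the active set $\mathcal A_a$ and the values $J_k=\{z_k(a)\}$, $k\in\mathcal A_a$, depend only on $a$. Applying (4) at $\mathbf p(a,b,0)$ shows that

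$$J_k(\mathbf p(a,b,0))\ \text{ contains }z_k(a)\text{ if }k\in\mathcal A_a,\text{ and contains }z_k(b)\text{ if }k\in\mathcal A_b. \tag{6}$$

*Step 4: Monotonicity.* It is claimed that

$$a<b<a'\ \text{ and }\ k\in\mathcal A_a\cap\mathcal A_b\cap\mathcal A_{a'}\quad\Longrightarrow\quad z_k(b)\text{ lies between }z_k(a)\text{ and }z_k(a'). \tag{7}$$

Fix $b$ and $k\in\mathcal A_b$. Choose a chain $m=k_0,k_1,\dots,k_r=k$ in $\mathcal A_b$ such that, for $l<r$, the factor $k_{l+1}$ is an argument of $k_l$ and $z_{k_l}(b)\notin Z_{k_l}$. Let $\psi_l$ be the operation of $k_l$ as a function of that argument, with the other argument, if any, fixed at its value for $b$. Two occurrences of the same factor are treated as separate arguments, as in interval arithmetic.

Each $\psi_l$ is strictly monotone near $z_{k_{l+1}}(b)$. This is clear for sums and nonzero products. An intrinsic function avoids its finitely many critical values near that point. It therefore has no interior local extremum there, so it is locally injective and hence strictly monotone. Let $\varepsilon\in\{-1,1\}$ be the product of the directions of monotonicity.

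Take any $a\ne b$ and put $\mathbf y=\mathbf p(a,b,0)$. By (6), $\psi_l$ maps $J_{k_{l+1}}(\mathbf y)$ into $J_{k_l}(\mathbf y)$. Consequently, if $z_{k_l}(b)$ is a lower or upper endpoint of $J_{k_l}(\mathbf y)$, then $z_{k_{l+1}}(b)$ is an endpoint of $J_{k_{l+1}}(\mathbf y)$. It is of the same kind if $\psi_l$ increases and of the opposite kind if $\psi_l$ decreases.

By (5), $z_m(b)=b$ is the lower endpoint if $a>b$ and the upper endpoint if $a<b$. Hence

$$\varepsilon\,(a-b)\,(z-z_k(b))\ge0\quad\text{for all }z\in J_k(\mathbf y).$$

If $k\in\mathcal A_a$, then (6) permits the choice $z=z_k(a)$. Since $\varepsilon$ does not depend on $a$, (7) follows.

*Step 5: Counting.* For $a=1,\dots,N-1$, let $k$ be the least index in $\mathcal A_{a-1}\cap\mathcal A_a$ with $z_k(a-1)\ne z_k(a)$. It exists because $m$ qualifies, and it is not a variable. At least one of $z_k(a-1)$ and $z_k(a)$ lies in $Z_k$. Otherwise all arguments of $k$ would be active for both $a-1$ and $a$, and one of them would change, contrary to minimality.

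Thus, at each of these $N-1$ transitions, some factor $k$ that is active on both sides enters or leaves a value in $Z_k$. By (7), a given factor enters a given value at most once and leaves it at most once. Therefore

$$N-1\le2\sum_{k>4}|Z_k|\le2Km.\qquad\square$$

### 3.3 Sharpness

The following result is proved in Appendix A.

**Proposition 1** *With intrinsic functions that have at most two critical values, $f_q$ has*

(a) *a factorization of length $O(2^q)$ that satisfies Assumption 4 of [11];*

(b) *a convergent factorization of length $O(q)$;*

(c) *a tight factorization of length $O(q)$, if the bivariate minimum and maximum, with exact interval extensions, are added to Definition 1.*

By (a), the order of growth in Theorem 1 is exact. By (b), enforcing Assumption 4 can cost exponentially more than enforcing the convergence it is meant to ensure. By (c), multivariate intrinsic functions can shorten tight factorizations exponentially.

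## 4 Number of steps in convergent factorizations

In this section, only convergence of the lower bounds is required, and no restriction is placed on critical values. By Lemma 1, a step whose limit bound is $\{0\}$ or $\{1\}$ keeps that bound at nearby points. Under successively smaller perturbations, the steps therefore behave like memory cells that can be written only once.

### 4.1 A lower bound

**Theorem 2** *Let $d,q\ge1$ and $n\in\{d+1,2d\}$. There is an integer-valued, lower semi-continuous function $h$ on $[-1,1]^n$ with the following properties.*

(a) *It has a factorization with $d+q$ steps and piecewise linear intrinsic functions. For $n=2d$, the length is $O(d+q)$.*

(b) *Every factorization of $h$ with $\underline W_m\ge h-\frac12$ everywhere has at least $dq/\log_2(2d+1)$ steps.*

*Proof* Let $N=2^q$. Define $t_k\ge0$ and $y_k$, $k=1,\dots,d$, as follows. For $n=2d$, let $t_k=|x_{2k-1}|$ and $y_k=x_{2k}$. For $n=d+1$, let

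$$y_k=x_{k+1},\qquad t_1=|x_1|,\qquad t_k=\min_{a\in\{1,\dots,N\}}|x_k-at_{k-1}|\quad(k\ge2).$$

These functions can be factored without steps. With $c$ from (2), the function

$$h=\max_k\ \pi(t_k)\,\big(kN+c(y_k,t_k)\big)$$

is lower semi-continuous. To factor it, start with $(y,t,e)=(0,0,0)$. For $k=1,\dots,d$, add $\pi(t_k)\big((y_k,t_k,kN)-(y,t,e)\big)$ to this triple. Then $h=e+c(y,t)$, which proves (a).

Let $T_k$ be the set of points in $(-1,1)^n$ with $t_j=y_j=0$ for all $j>k$. For each $a\in\{1,\dots,N\}$, every point of $T_{k-1}$ is a limit of points of $T_k$ at which $h=kN+a-1$. Indeed, it suffices to arrange $t_k=\eta$ and $y_k=a\eta$ for small $\eta>0$. For $n=2d$ this is immediate. For $n=d+1$, increase $x_k$ by $\eta$ and set $x_{k+1}=a\eta$; all later $t_j$ and $y_j$ remain zero.

Consider a factorization as in (b) with $s$ steps. Starting from $\mathbf x_\emptyset=\mathbf 0\in T_0$, assign a point to each word over $\{1,\dots,N\}$ of length at most $d$. If $\alpha$ has length $k-1$, choose $\mathbf x_{\alpha a}\in T_k$ with $h(\mathbf x_{\alpha a})=kN+a-1$. By Lemma 1, it can be taken so close to $\mathbf x_\alpha$ that

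$$\sigma(\mathbf x_{\alpha a})\subset\sigma(\mathbf x_\alpha),\qquad |\underline E_m(\mathbf x_{\alpha a},\sigma)-\underline E_m(\mathbf x_\alpha,\sigma)|<\tfrac14\ \text{ for every pattern }\sigma.$$

For fixed $\alpha$, the $N$ patterns $\sigma(\mathbf x_{\alpha a})$ are distinct. Equal patterns would give values of $\underline W_m$ less than $\frac12$ apart, whereas $h-\frac12\le\underline W_m\le h$ keeps them at least $\frac12$ apart.

The $N^d$ words of length $d$ thus yield, through their nonempty prefixes, $N^d$ distinct nested sequences of $d$ patterns. In such a sequence, a step either remains $[0,1]$, or becomes $\{0\}$ or $\{1\}$ at one of the $d$ positions and stays so. Hence $N^d\le(2d+1)^s$. □

For $n=2d$ and $q=d$, a function with a factorization of length $O(n)$ therefore needs at least $n^2/(4\log_2(n+1))$ steps in every convergent factorization.

*Remark 1* The proof uses only Lemma 1, which also holds for continuous multivariate intrinsic functions. Unlike Theorem 1, this bound survives the addition of the bivariate minimum and maximum.

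### 4.2 A matching construction

Consider all lower semi-continuous functions on intervals in $\mathbb R^n$ that have a factorization with semialgebraic intrinsic functions and at most $q$ steps. Let $S(n,q)$ be the least number such that each of them has a convergent factorization with at most $S(n,q)$ steps.

Two facts from real algebraic geometry are used to bound $S(n,q)$.

- A compact semialgebraic set has a semialgebraic triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices [2, Theorem 9.2.1].
- An open semialgebraic subset of $\mathbb R^n$ is a finite union of sets $\{p_1>0,\dots,p_l>0\}$ with polynomials $p_i$ [2, Theorem 2.7.2].

The first lemma is a constant-weight write-once memory code in the manner of [7].

**Lemma 3** *Fix $n$ and an integer $r\ge2$. For a sufficiently large integer $\nu$, put $M=(n+r)\nu$ and $b=\lfloor\nu\log_2r-2\log_2\nu\rfloor$. The subsets of $\{1,\dots,M\}$ can be labeled with digits in $\{0,\dots,2^b-1\}$ so that every subset of size at most $n\nu$ can be given any label by adding exactly $\nu$ elements.*

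*Proof* Choose the labels independently and uniformly. A subset of size at most $n\nu$ has at least $\binom{r\nu}{\nu}\ge r^\nu$ extensions. They all miss a given digit with probability at most $\exp(-r^\nu2^{-b})\le e^{-\nu^2}$. Finally, $2^{M+b}e^{-\nu^2}<1$ for large $\nu$. □

Fix one such extension for each subset and digit, and call passing to it *writing* the digit. Starting from the empty set, $n+1$ digits can be written in succession. The final set determines the last digit written.

**Lemma 4** *Let $M$ and $b$ be as in Lemma 3, and let $P=\lceil q/b\rceil$. Let $\iota:X\to\{0,\dots,2^q-1\}$ be lower semi-continuous and semialgebraic. There is a family of at most*

$$P(M+2n+2)+O\big(n^2(b+\log P)\big) \tag{8}$$

*semialgebraic subsets of $X$ with the following property. If $\mathbf y$ belongs to every member that is a neighborhood of $\mathbf x$, then $\iota(\mathbf y)\ge\iota(\mathbf x)$.*

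*Proof* *Levels.* Triangulate $X$ so that $\iota$ is constant on open simplices, and pass to the barycentric subdivision. Each point is then a unique positive convex combination of the barycenters of a chain of original simplices. For each *level* $k=0,\dots,n$, let $\lambda_k$ be the weight of the simplex of dimension $k$, or zero if there is none. The $\lambda_k$ are continuous and semialgebraic.

Where $\lambda_k>0$, let $a_k$ be the value of $\iota$ on that open simplex. The function $a_k$ is locally constant. Lower semi-continuity gives $a_j\le a_k$ whenever $j<k$ and both are defined. Also, $\iota=a_k$ for the *top* level, the largest $k$ with $\lambda_k>0$.

Expand the $a_k$ with $P$ digits in base $2^b$, position 1 being the most significant. Let $\Delta_{jk}$ be the first position at which $a_j$ and $a_k$ differ, or $P+1$ if they are equal.

*Memories.* Put $\mu_j=\max_{l>j}\lambda_l$, with $\mu_n=0$. Level $j$ is *kept* at position $i$ if $\lambda_j>i\mu_j$. The top level is always kept.

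For each position $i$, start with the empty set and visit the kept levels in increasing order. At level $k$, write digit $i$ of $a_k$ if $k$ is the first kept level, or if $\Delta_{jk}<i$ for the preceding kept level $j$. Otherwise write nothing. Let $C_i(\mathbf x)$ be the resulting set.

*The family.* Include the $PM$ sets $\{\mathbf x:e\in C_i(\mathbf x)\}$, $e=1,\dots,M$. In addition, encode each of the following functions in binary. For every bit, include the set where it is 0 and the set where it is 1.

1. For each $i$ and $k$: whether level $k$ is kept at position $i$.
2. For each $j<k$, where $\lambda_j,\lambda_k>0$: the position $\Delta_{jk}$ and the digit of $a_k$ at that position, if any.
3. For each $j<k$, where $\lambda_k>0$: the smallest $i\in\{1,\dots,P\}$ nearest to $\lambda_j/\mu_j$, and digit $i$ of $a_k$.

One extra code is used where a function is undefined. The number of sets satisfies (8).

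*Verification.* Let $\mathbf x$ and $\mathbf y$ be as in the statement. Each listed function that is constant near $\mathbf x$ has the same value at $\mathbf y$.

Let $k$ and $k'$ be the top levels of $\mathbf x$ and $\mathbf y$. Level $k$ is kept at all positions near $\mathbf x$, hence at $\mathbf y$, so $k'\ge k$. Put $p=\Delta_{kk'}(\mathbf y)$, with $p=P+1$ if $k'=k$. It suffices to show that

$$a_k(\mathbf x)\text{ and }a_k(\mathbf y)\text{ agree at every position }i\le\min(p,P). \tag{9}$$

Indeed, if $p=P+1$, then (9) gives $\iota(\mathbf x)=\iota(\mathbf y)$. Otherwise it shows that $a_k(\mathbf x)$ first differs from $a_{k'}(\mathbf y)$ at position $p$, where it is smaller.

Fix $i\le\min(p,P)$. Suppose first that $\lambda_j(\mathbf x)=i\mu_j(\mathbf x)$ for some $j<k$. Then function 3 for $(j,k)$ is constant near $\mathbf x$ and records digit $i$ of $a_k$. This gives (9) at position $i$.

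Otherwise, the kept levels up to $k$ and their values $a_j$ are constant near $\mathbf x$. Higher levels can only add elements, so $C_i\supset C_i(\mathbf x)$ near $\mathbf x$. Hence $C_i(\mathbf y)\supset C_i(\mathbf x)$.

By functions 1 and 2, the two points keep the same levels up to $k$ and write at the same ones. At $\mathbf y$, nothing is written after level $k$. The reason is that all values from $a_k(\mathbf y)$ to $a_{k'}(\mathbf y)$ share their first $p-1$ digits, so each relevant $\Delta$ is at least $p\ge i$. Every write adds exactly $\nu$ elements, so $C_i(\mathbf x)$ and $C_i(\mathbf y)$ have equal size and coincide.

The two points therefore have the same digit $i$ at the last level at which a write occurs. At each later kept level up to $k$, either $\Delta>i$ and digit $i$ is unchanged, or $\Delta=i$ and function 2 records the new digit. This proves (9). □

**Theorem 3** *For every $n\ge2$ and every integer $r\ge2$,*

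$$\frac{n-1}{\log_2(2n-1)}\le\liminf_{q\to\infty}\frac{S(n,q)}q\le\limsup_{q\to\infty}\frac{S(n,q)}q\le\frac{n+r}{\log_2r}.$$

*With $r=\lceil n/\log_2n\rceil$, both outer expressions are $(1+o(1))\,n/\log_2n$ as $n\to\infty$.*

*Proof* For $q\ge n$, Theorem 2 with $d=n-1$ gives $S(n,q)\ge(n-1)(q-n+1)/\log_2(2n-1)$.

For the upper bound, let $f$ be as in the definition of $S(n,q)$. Replacing each step $v_k$ by a constant in $\{0,1\}\cap V_k(X)$ yields at most $N=2^q$ continuous semialgebraic functions. Sort them pointwise, with repetitions if necessary, as $g_0\le\dots\le g_{N-1}$. Each $g_j$ can be factored without steps, and at each point $f$ equals one of them. Define

$$\iota(\mathbf x)=\max\{j:f\ge g_j\text{ in a neighborhood of }\mathbf x\}.$$

This function is lower semi-continuous and semialgebraic, and $f=g_\iota$. To see the last equality, let $j$ be least with $g_j(\mathbf x)=f(\mathbf x)$. If $j>0$, lower semi-continuity gives $f>g_{j-1}$, and hence $f\ge g_j$, near $\mathbf x$. Thus $\iota(\mathbf x)\ge j$, while $g_{\iota(\mathbf x)}(\mathbf x)\le f(\mathbf x)$.

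Let $U_1,\dots,U_Q$ be the interiors, relative to $X$, of the sets in Lemma 4. By that lemma, for each $j$ there is a collection $\mathcal I_j$ of index sets with

$$\{\iota\ge j\}=\bigcup_{I\in\mathcal I_j}\bigcap_{l\in I}U_l.$$

Apply the second fact quoted above to $U_l\cup(\mathbb R^n\setminus X)$. It gives $U_l=\{\mathbf x\in X:h_l(\mathbf x)>0\}$, where $h_l$ is a sum of products of positive parts of polynomials. Therefore

$$f=g_0+\sum_{j=1}^{N-1}(g_j-g_{j-1})\Big[1-\prod_{I\in\mathcal I_j}\Big(1-\prod_{l\in I}\pi(h_l)\Big)\Big].$$

This factorization has $Q$ steps. The lower limit bound of $\pi(h_l)$ equals its value at every point. The lower bound of each bracket is computed from these lower bounds alone, so it too equals its value. The coefficients $g_j-g_{j-1}$ are nonnegative and have degenerate limit bounds. Hence the factorization is convergent.

By (8), $\limsup_{q\to\infty}S(n,q)/q\le(M+2n+2)/b$. As $\nu\to\infty$, this tends to $(n+r)/\log_2r$. □

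## 5 Conclusion

With elementary univariate intrinsic functions, the convergence theory of [11] cannot be extended to all lower semi-continuous factorable functions by a reformulation of polynomial length that enforces its assumption. The obstruction already occurs for a piecewise constant function of four variables. A theory that asks only for convergent lower bounds avoids this obstruction, but it must still allow the number of steps to grow by a factor of about $n/\log_2n$. For semialgebraic intrinsic functions and large $q$, that factor is also sufficient.

Two limitations should be noted. Theorem 1 concerns exact limits and does not bound the size of the remaining gap. The upper bound in Theorem 3 counts steps only, and the continuous part of that factorization may be long. Whether the exponential bound already holds in two or three variables is left open.

## A Factorizations of the example

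A tight factorization of the counter $c$ is constructed first. It follows the reflected Gray code.

**Lemma 5** *On $[0,N]\times[0,1]$, the function $c$ has a tight factorization of length $O(q)$ whose intrinsic functions have at most two critical values.*

*Proof* For $o\in\{-1,1\}$, let $\theta(y;o)$ be the sign of $y$ if $y\ne0$, and $o$ if $y=0$. Factor it by clipping $o+2\pi(y)-2\pi(-y)$ to $[-1,1]$. Define

$$G_i(y;o)=\sum_{|j|<2^{i-1}}\theta(y-jt;o),\qquad\text{so that}\qquad c(u,t)=\tfrac12\big(N-1+G_q(u-2^{q-1}t;-1)\big).$$

With $\theta=\theta(y;o)$, one has $G_1=\theta$ and

$$G_i(y;o)=\theta\cdot\big(2^{i-1}+G_{i-1}(|y|-2^{i-2}t;\ \theta o)\big)\qquad(i\ge2).$$

For $\theta=1$, this follows by separating the terms with $j\le0$. For $\theta=-1$, use $G_i(y;o)=-G_i(-y;-o)$.

The recursion gives a factorization of length $O(q)$. The arguments $y_q=u-2^{q-1}t$ and $y_{i-1}=|y_i|-2^{i-2}t$ contain no steps. All bounds on $\theta$ and $o$ lie in $[-1,1]$, so the sign at level $i$ has a degenerate limit bound whenever $y_i\ne0$. If no $y_i$ vanishes, the limit bound of $c$ is therefore degenerate. Two cases remain.

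Suppose $t>0$ and $y_i=0$. Then $|y_l|=2^{l-1}t$ for all $l<i$, so exactly one argument vanishes. At level $i$, the factor $2^{i-1}+G_{i-1}$ has limit bound $\{1\}$. Hence $G_i$, and with it $G_q$, has a limit bound of width at most 2, and that of $c$ has width at most 1. Since $u/t\in\{1,\dots,N-1\}$, the function $c$ jumps by 1 at this point, so the bound is exact.

Suppose $t=0$ and $y_i=0$. Then $u=0$. By induction, the bounds of $G_l$ lie in $[1-2^l,2^l-1]$, so those of $c$ lie in $[0,N-1]$. Both endpoints are attained arbitrarily near the origin. □

*Proof of Proposition 1* (a) With $A_j=\pi(u_1-jt)$ and $A_j'=\pi(u_2-jt)$, write $f_q=\sum_{j=1}^{N-1}I_j$, where

$$I_j=1-\big(1-\pi(w)A_j\big)\big(1-\pi(-w)A'_j\big)\big(1-A_jA_j'\big).$$

It will be shown that every factor attains both of its bounds on every interval, which implies (1). This is clear for the linear forms and the steps. The two bounds of each later factor result from setting all steps to their lower bounds, or all steps to their upper bounds.

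The first setting occurs where $u_1$, $u_2$ and $|w|$ are least and $t$ is greatest. For the second, take $u_1,u_2$ greatest and $t$ least. Each of $\pi(w)A_j$, $\pi(-w)A_j'$ and $A_jA_j'$ then attains its upper bound for a suitable $w$. This settles the factors within $I_j$, because a product of complements has lower bound 0 only if one of them does.

For the partial sums, assume by symmetry that $u_1\ge u_2$ at this point. Then $\pi(-w)A_j'\le A_jA_j'$ for all $j$. Hence the greatest $w$ makes all $I_j$ attain their upper bounds simultaneously.

(b) Factor $c_1$ and $c_2$ by Lemma 5. Their lower limit bounds then equal their values. Put

$$z=\min\big(1,\ \pi(w)+(1-\pi(-w))\,\pi(c_2-c_1)\big),$$

where $\min(1,\cdot)$ is a univariate intrinsic function. Then

$$f_q=N-\big|z(N-c_1)-(1-z)(N-c_2)\big|.$$

For $w\ne0$, the limit bound of $z$ is degenerate, and the lower limit bound of $f_q$ is that of the selected counter. For $w=0$, the bound of $z$ lies in $[0,1]$. Both products then have nonnegative bounds, so the upper limit bound of the absolute value is at most $N-\min(c_1,c_2)$. In either case the lower limit bound equals $f_q$.

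(c) Use Lemma 5 in (3). The lower limit bounds of $c_1$, $c_2$ and $\pi(\pm w)$ equal their values, so the same holds for $f_q$. The upper limit bounds of $c_1$ and $c_2$ are attained together by slightly increasing each $u_i<N$, and $w$ can be varied independently. Each of the three terms in (3) thus attains its upper limit bound at arbitrarily near points, and so does their maximum. □
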